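# Tight Bounds for Certifying DBSCAN Core Points in Density Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni and Zhong (AAAI'21) estimate density level sets at a near-optimal rate in $\tilde O(n)$ time by modifying DBSCAN. We ask whether the modification can be avoided. We consider $n$ i.i.d. samples in fixed dimension $D\ge3$ from a density with two-sided $\beta$-regularity and margin exponent $\gamma$. The threshold $k$ is polynomial in $n$, and the radius is tuned for level set estimation. We show that, with high probability, the smallest certificate that exhibits $k$ neighbors of every core point by bicliques has size
$$\tilde\Theta\left(n+n\,k^{(D-1-2\gamma)/(D+1)}\right).$$
An always-correct algorithm computes the exact DBSCAN clustering within this time with high probability. For a smooth level set boundary $\gamma=1/\beta$, so almost linear certificates exist if and only if $D\le1+2/\beta$. A weaker lower bound, superlinear for $D>3+2\gamma$, holds for addition circuits of any depth. The lower bounds need no complexity assumption, but they concern certificates and not arbitrary programs. Indeed, if $D\ge4$ and $0<\gamma<(D-1)/2$, an algorithm that may err on rare samples is polynomially faster than the size of any biclique certificate.

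## Introduction

DBSCAN (Ester et al. 1996) calls a point a core point if at least $k$ data points lie within distance $\varepsilon$ of it, and grows clusters from the core points. Jiang (2017) showed that it estimates a $\beta$-regular density level set at the near-optimal Hausdorff rate $\tilde O(n^{-1/(2\beta+D)})$. This analysis takes $k\approx n^{2\beta/(2\beta+D)}$, which makes neighbor counting expensive. Jang and Jiang (2019) reduced the cost by testing only some of the points. Esfandiari, Mirrokni and Zhong (2021) reached $\tilde O(n)$ time by hashing points to grid cells.

Both methods change the output of DBSCAN. The natural improvement would be to keep the almost linear time and return the true clustering. Worst-case hardness does not rule this out, because the input is a random sample from one fixed regular density.

**Our results.** We assume $D\ge3$, $k\ge n^{\Omega(1)}$, and the regularity and tuning conditions given in the Preliminaries. The margin exponent $\gamma$ says that the density is within $u$ of the target level on a set of volume about $u^\gamma$. All statements hold with high probability over the sample.

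1. Every biclique certificate for the core points has size $\tilde\Omega(n+nk^{(D-1-2\gamma)/(D+1)})$ (Theorem 11). This covers neighbor counting by point queries to grids, KD-trees, ball trees and partition trees, even when the density and the answer are known in advance.
2. Every addition circuit that counts $k$ neighbors of each core point has size $\tilde\Omega(nk^{(D-3-2\gamma)/(D+1)})$ (Theorem 13). This also covers dual-tree counting.
3. The first bound is tight up to logarithmic factors. It is attained by an algorithm that returns the exact core points and clusters on every input (Theorem 16).
4. If errors are allowed with probability $O(1/n)$ over the sample, time $\tilde O(n+nk^{(D-1)/(D+1)-\gamma/2})$ suffices (Theorem 17). For $\gamma\ge2$ this is almost linear in every fixed dimension.

For example, take a smooth boundary on which the gradient does not vanish, so that $\beta=\gamma=1$, and take the rate-optimal $k$. The optimal certificate size is
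$$\tilde\Theta\left(n^{1+\frac{2(D-3)}{(D+1)(D+2)}}\right).$$
Thus exact DBSCAN takes almost linear time for $D=3$, while for $D=4$ its biclique certificates already have size $\tilde\Omega(n^{16/15})$.

**Techniques.** A point with barely more than $k$ neighbors must use many neighbors at distance almost exactly $\varepsilon$. We show that a biclique contains few such pairs. A Fourier estimate proves this for distributions. The difficulty is that a biclique may be any pair of subsets of the sample, chosen after the sample is seen. We use an entropy argument to replace such subsets by distributions of bounded density.

**Related work.** Subquadratic exact algorithms are given by Chen, Smid and Xu (2005), Gan and Tao (2015), and de Berg, Gunawan and Roeloffzen (2017). The last two treat $k$ as a constant, and their core point step costs $O(nk)$ in general. Gan and Tao also give a conditional $\Omega(n^{4/3})$ bound for worst-case inputs with $D\ge3$. We know of no earlier polynomially superlinear lower bound for finding core points of an i.i.d. sample.

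Our first model follows the covers that Erickson (1996) used to bound partitioning algorithms. Lower bounds for such covers come from specially constructed point sets with many incidences (Erickson 1996; Balko, Cibulka and Valtr 2019; Sudakov and Tomon 2022). For unit disk graphs, Cardinal and Yuditsky (2025) obtain $\Omega(n^{4/3})$ in this way.

Random points do appear in lower bounds for halfspace range searching (Brönnimann, Chazelle and Pach 1993; Arya, Mount and Xia 2012), but there the data structure is fixed before the query is chosen. Chazelle (1997) proves an offline bound for simplices, using thin slabs that share few points. Here the queries are known in advance, the balls overlap heavily, and the counts need only be compared with a threshold.

We borrow several tools. Finite differences were used for discrepancy bounds by Chazelle, Matoušek and Sharir (1995). Lemma 6 is related to a planar inequality of Steinerberger (2025) on nearly antipodal pairs. Lemma 7 is an argument of Pyber (1985). Conditioning on a few variables to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). The split into light and heavy nodes in Lemma 12 is in the spirit of Nechiporuk's method (see Jukna and Sergeev 2013). Our algorithm uses polytope approximation of the ball (Dudley 1974) and a grid, as in Gan and Tao (2015).

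## Preliminaries

Let $X=(x_1,\dots,x_n)$ be i.i.d. samples from a density $f$ on $\mathbb R^D$, where $D\ge3$. For notation, let $n$ be even. The level set is $L_f(\lambda)=\{f\ge\lambda\}$, and $v_D$ is the volume of the unit ball.

Two points are *neighbors* if their Euclidean distance is at most $\varepsilon$. Let $N(x)$ be the number of neighbors of $x$ in $X$. The *core* is $\mathcal C=\{x_i: N(x_i)\ge k\}$. The graph $G$ joins each core point to all of its neighbors. DBSCAN returns $\mathcal C$ and the connected components of $G$.

We fix $f,\lambda,D$ and let $n$ grow. Constants may depend on the fixed data. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$, and "with high probability" means with probability $1-O(1/n)$. Running times count operations on real numbers.

### Regularity Assumptions

Let $\lambda>0$, $g=|f-\lambda|$ and $\Gamma=\{f=\lambda\}$.

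**Assumption 1.** The density $f$ is continuous with compact support, and $\Gamma\neq\emptyset$. There are $C_1,C_2,\beta>0$ such that for all $x$,
$$C_1\min\{1,d(x,\Gamma)\}^\beta\le g(x)\le C_2\min\{1,d(x,\Gamma)\}^\beta .$$

**Assumption 2.** There is $\gamma\ge0$ such that, as $u\to0$,
$$\operatorname{Vol}\{g\le u\}=O(u^\gamma),\qquad \operatorname{Vol}\{\lambda\le f\le\lambda+u\}=\Omega(u^\gamma).$$

Assumption 1 is the two-sided form of the $\beta$-regularity used in the level set papers above, and it implies their one-sided form.

If $\Gamma$ is a smooth hypersurface across which $f-\lambda$ changes sign, then $\gamma=1/\beta$. An example is
$$f(x)\propto\max\left\{0,\,1+\operatorname{sgn}(1-\|x\|)\,\big|1-\|x\|\big|^\beta\right\},$$
with $\lambda$ equal to the value of $f$ on the unit sphere. The flat-topped density $f(x)\propto\max\{0,1-d(x,B(0,1))^\beta\}$ with $\lambda=\max f$ has $\gamma=0$.

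### Parameters

We assume $k\ge n^{\Omega(1)}$ and
$$n\lambda v_D\varepsilon^D=(1+\eta)k,\qquad C_0\left(\varepsilon^\beta+\sqrt{\tfrac{\log n}{k}}\right)\le\eta\le\tilde O(k^{-1/2}),\tag{1}$$
where $C_0$ is a sufficiently large constant. As in Jiang (2017), the slack $\eta$ ensures that sample points in the level set are core points. Condition (1) allows every polynomial $k$ up to the rate-optimal value $\Theta(n^{2\beta/(2\beta+D)})$. Define
$$\rho_0=k^{-2/(D+1)},\qquad \delta=\max\{\eta,\rho_0\}.$$
Since $D\ge3$, we have $\delta=\tilde\Theta(\rho_0)$.

### Certificates

**Definition 3.** A *block* is a pair $(S,T)$ of subsets of $X$ such that every point of $S$ is a neighbor of every point of $T$. It *covers* the pairs in $S\times T$ and has size $|S|+|T|$. A *biclique certificate* is a family of blocks that covers, for each core point $x$, at least $k$ distinct pairs $(x,y)$. Its size is the sum of the sizes of its blocks.

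Blocks may overlap and have any shape. Nothing has to be certified about non-core points or connectivity.

Suppose an algorithm counts the neighbors of each point by accepting whole subsets stored in an index, such as tree nodes, or by checking single points. Each stored subset, together with the queries that accepted it, is a block. So the total size of the stored subsets plus the number of acceptances and checks is at least a constant times the minimum certificate size. For grids and balanced space-partitioning trees, the stored subsets have total size $\tilde O(n)$.

Dual-tree methods can accept a pair of nodes at unit cost. The next model allows this, and any other reuse of partial sums.

**Definition 4.** A *counting circuit* is a directed acyclic graph with a source for each sample point and a sink for each core point. It has at most one path from any source to any sink. The sink of $x$ must be reachable from at least $k$ sources, all of them neighbors of $x$. The size of the circuit is its number of wires.

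### Basic Estimates

We count sample points in two kinds of sets. The first are balls and shells centered at sample points, with radii from a fixed list of $O(\log n)$ values up to $2\varepsilon$. The second are the cells of a grid of side $\Theta(\varepsilon)$ that meet the support of $f$.

By Chernoff and union bounds, with high probability each such set $W$ contains
$$m\pm O\left(\sqrt{m\log n}+\log n\right)\text{ sample points, where } m=n\int_W f.\tag{2}$$
The same holds for the second half of the sample, with $n/2$ in place of $n$. Since $f$ is bounded, $m=O(k)$, and the error is $O(\sqrt{k\log n})$. We work on this event whenever we use such counts.

**Lemma 5.** *If $\|x-y\|\le(\sqrt D+3)\varepsilon$, then $g(y)=O(g(x)+\eta)$. With high probability, every sample point in $L_f(\lambda)$ is a core point.*

*Proof.* The function $\min\{1,d(\cdot,\Gamma)\}$ is 1-Lipschitz and $\varepsilon^\beta\le\eta$. So Assumption 1 gives the first claim.

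Let $x\in L_f(\lambda)$ and $y\in B(x,\varepsilon)$. If $f(y)<\lambda$, the segment from $x$ to $y$ meets $\Gamma$. Hence $f\ge\lambda-C_2\varepsilon^\beta$ on $B(x,\varepsilon)$. For a sample point $x$, (1) and (2) give
$$N(x)\ge(1+\eta)k\left(1-C_2\varepsilon^\beta/\lambda\right)-O\left(\sqrt{k\log n}\right)\ge k.\qquad\square$$

## Lower Bounds

### Tight Pairs in a Block

For $0<\sigma\le1/(2D)$, define the *tight* pairs and the *forbidden* pairs by
$$E_\sigma=\{(x,y):(1-\sigma)\varepsilon<\|x-y\|\le\varepsilon\},\qquad F=\{(x,y):\|x-y\|>\varepsilon\}.$$
A block has no forbidden pair. We first show that two spread-out distributions cannot have many tight pairs without also having forbidden ones.

**Lemma 6.** *For all nonnegative $p,q\in L^2(\mathbb R^D)$,*
$$\iint_{E_\sigma}p(x)q(y)\le2^D\iint_Fp(x)q(y)+O\left(\varepsilon^D\sigma^{(D+1)/2}\right)\|p\|_2\|q\|_2 .$$

*Proof.* By scaling, assume $\varepsilon=1$. Let
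$$\varphi(z)=\sum_{j=0}^D(-1)^j\binom Dj\,\mathbf 1\big[1+(j-1)\sigma<\|z\|\le1+j\sigma\big].$$
Then $\mathbf 1_{E_\sigma}(x,y)\le\varphi(x-y)+2^D\mathbf 1_F(x,y)$. By Plancherel's theorem, it suffices to show $\sup|\hat\varphi|=O(\sigma^{(D+1)/2})$.

Fix a frequency $\xi$, and put $\omega=1+\|\xi\|$ and $\psi(r)=r^{D-1}\int_{\mathbb S^{D-1}}e^{-ir\theta\cdot\xi}\,d\theta$. In polar coordinates,
$$\hat\varphi(\xi)=\int_{1-\sigma}^1\sum_{j=0}^D(-1)^j\binom Dj\psi(r+j\sigma)\,dr .$$

For every smooth function $h$ on the sphere, $\big|\int h(\theta)e^{-i\theta\cdot\xi}d\theta\big|=O_h(\omega^{-(D-1)/2})$ (Stein 1993, Chapter VIII, §3). Applying this to monomials $h$ gives $|\psi^{(\ell)}(r)|=O(\omega^{\ell-(D-1)/2})$ for $r\in[1/2,2]$ and $\ell\le D$.

The sum inside the integral is a $D$-th finite difference. Its absolute value is at most both $2^D\sup|\psi|$ and $\sigma^D\sup|\psi^{(D)}|$. Since $\min\{1,s\}^D\le s^{(D-1)/2}$ for all $s>0$,
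$$|\hat\varphi(\xi)|=O\left(\sigma\,\omega^{-(D-1)/2}\min\{1,\sigma\omega\}^D\right)=O\left(\sigma^{(D+1)/2}\right).\qquad\square$$

To transfer this to the sample, we need a subgraph of bounded degree.

**Lemma 7.** *Let $t\ge1$ be an integer. Suppose a nonempty bipartite graph has at most $n$ vertices on each side, and at least $t(1+\log_2n)$ times as many edges as vertices. Then for some $v\ge1$ it has a subgraph with $v$ vertices on each side, maximum degree at most $t$, and at least $tv/2$ edges.*

*Proof.* Let $d=t(1+\lfloor\log_2n\rfloor)$. Pass to a subgraph of minimum degree at least $d$, and write $\partial S$ for the neighborhood of a set $S$. In the larger side, choose a minimal nonempty set $S_1$ with $|\partial S_1|\le|S_1|$. By minimality and Hall's theorem, there is a perfect matching between $S_1$ and $\partial S_1$.

Delete this matching and repeat inside $S_1\cup\partial S_1$. Every vertex of $S_1$ has lost exactly one edge, so we can perform $d$ rounds. This gives $d$ edge-disjoint perfect matchings on nested vertex sets. Their sizes are nonincreasing and lie in $[1,n]$, so some $t$ consecutive ones have sizes within a factor of 2. Take their union. $\square$

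The next lemma is the main step. It uses no geometry.

**Lemma 8.** *Let $\mu$ be a probability measure on $\mathbb R^D$, let $E,F$ be measurable sets of pairs, and let $\alpha\ge1$ and $\Lambda\ge0$. Suppose that all nonnegative $p,q\in L^2(\mu)$ satisfy*
$$\iint_Ep(x)q(y)\,d\mu\,d\mu\le\alpha\iint_Fp(x)q(y)\,d\mu\,d\mu+\Lambda\|p\|_{L^2(\mu)}\|q\|_{L^2(\mu)}.\tag{3}$$
*Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\mu$, where $n\ge4$. With probability at least $1-1/n$, the following holds for all $S,T\subseteq[n]$. If no pair $(x_i,y_j)$ with $(i,j)\in S\times T$ lies in $F$, then the number of these pairs in $E$ is*
$$O\big((\alpha\log^2n+n\Lambda)\log n\big)\cdot(|S|+|T|).$$

*Proof.* Let $t=\lceil10^5(\alpha\ln^2n+n\Lambda)\rceil$. A *configuration of order $v$* consists of sets $S,T$ of size $v$ with no $F$-pair, together with a graph $H$ of $E$-pairs between them that has maximum degree at most $t$ and at least $tv/2$ edges. Necessarily $v\ge t/2\ge200\ln n$.

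Let $\mathcal B$ be the event that a configuration of order $v$ exists. By Lemma 7 and a union bound over $v$, it suffices to show $\Pr[\mathcal B]<n^{-2}$. Suppose that $\Pr[\mathcal B]\ge n^{-2}$.

Condition on $\mathcal B$ and take the lexicographically first configuration. List the points indexed by $S$ and by $T$ in independent uniformly random orders, as $a_1,\dots,a_v$ and $b_1,\dots,b_v$. Put
$$w_s=(a_1,b_1,\dots,a_s,b_s),\qquad m=\left\lfloor\frac v{200\ln n}\right\rfloor\ge\frac v{400\ln n}.$$

*Step 1: revealing a few points makes the next two nearly independent.* There are at most $n^{4m}$ choices of indices for $w_{2m}$. Before conditioning, each fixed choice has law $\mu^{\otimes4m}$. Hence the law of $w_{2m}$ has density at most $n^{4m+2}$ with respect to $\mu^{\otimes4m}$. Its Kullback–Leibler divergence from $\mu^{\otimes 4m}$ is therefore at most $6m\ln n$.

Write $J(a\mid w)=\mathbb E_w\,\mathrm{KL}(\operatorname{law}(a\mid w)\,\|\,\mu)\ge0$. Then $J(a\mid w,w')=J(a\mid w)+I(a;w'\mid w)$, where $I$ denotes mutual information. Let
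$$u_s=J(a_{s+1}\mid w_s),\qquad I_s=I(a_{s+1};b_{s+1}\mid w_s).$$
The chain rule gives $\sum_{s<2m}u_s\le6m\ln n$. For $s\le2m-2$,
$$u_{s+1}\ge J(a_{s+2}\mid w_s,b_{s+1})=J(a_{s+1}\mid w_s,b_{s+1})=u_s+I_s .$$
The first equality holds because exchanging positions $s+1$ and $s+2$ in the order of $S$ preserves the joint law.

Thus $u_s$ is nondecreasing, so $u_m\le6\ln n$, and hence $\sum_{s<m}I_s\le6\ln n$. Fix $s<m$ with
$$\kappa:=I_s\le\frac{6\ln n}m\le\frac{2400\ln^2n}v .$$
Abbreviate $(w,a,b)=(w_s,a_{s+1},b_{s+1})$. Let $p_w$ and $q_w$ be the conditional $\mu$-densities of $a$ and $b$ given $w$. We fix jointly measurable versions that are probability densities for every $w$.

*Step 2: the regions of high density contain few sample points.* Let
$$U_w=\{p_w>256n/v\},\qquad V_w=\{q_w>256n/v\}.$$
Each has $\mu$-measure at most $v/(256n)$. The maps $w\mapsto U_w$ and $w\mapsto V_w$ are deterministic.

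Return for a moment to the unconditioned sample, and fix the $2s$ indices that form $w$. Given $w$, the number of other points $x_i$ in $U_w$ is binomial with mean at most $v/256$. It is at least $v/32$ with probability at most $(e/8)^{v/32}\le e^{-v/32}$. The same holds for the other points $y_j$ and $V_w$.

The probability that one of these bounds fails for some choice of indices is at most
$$2n^{2s}e^{-v/32}\le2e^{-v/50}\le2n^{-4}.$$
Conditioned on $\mathcal B$, all of them hold with probability at least $1-2n^{-2}\ge4/5$.

When they hold, delete from $H$ the vertices listed in $w$, the vertices of $S$ in $U_w$, and the vertices of $T$ in $V_w$. We delete at most $2s+v/16\le v/4$ vertices, so at least $tv/4$ edges remain. Given the sample and the indices forming $w$, the pair $(a,b)$ is uniform over the pairs of unlisted vertices.

Let $P$ be the law of $(w,a,b)$, and let $\mathcal G=\{(a,b)\in E,\ a\notin U_w,\ b\notin V_w\}$. We have shown that
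$$P(\mathcal G)\ge\frac45\cdot\frac{tv/4}{v^2}=\frac t{5v}.\tag{4}$$

*Step 3: comparison with independent points.* Define a law $P'$ by drawing $w$ as under $P$, and then drawing $a$ and $b$ independently with densities $p_w$ and $q_w$. Then $\mathrm{KL}(P\|P')=\kappa$. The Hellinger bound gives
$$\left(\sqrt{P(\mathcal A)}-\sqrt{P'(\mathcal A)}\right)^2\le\kappa$$
for every event $\mathcal A$. Since $P((a,b)\in F)=0$, we obtain $P'((a,b)\in F)\le\kappa$. We also obtain $P(\mathcal G)\le2P'(\mathcal G)+2\kappa$.

Apply (3) to $p_w\mathbf 1_{U_w^c}$ and $q_w\mathbf 1_{V_w^c}$, whose squared norms are at most $256n/v$. Averaging over $w$ gives $P'(\mathcal G)\le\alpha\kappa+256n\Lambda/v$. Together with (4),
$$t\le10(\alpha+1)\kappa v+2560\,n\Lambda\le48000\,\alpha\ln^2n+2560\,n\Lambda .$$
This contradicts the choice of $t$. $\square$

**Corollary 9.** *Let $\sigma=O(\delta)$. With high probability, every block $(S,T)$ covers at most $\tilde O(|S|+|T|)$ pairs $(x_i,x_j)\in E_\sigma$ with $i\le n/2<j$.*

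*Proof.* Let $d\mu=f\,dx$. Lemma 6, applied to $pf$ and $qf$, gives (3) with $\alpha=2^D$ and $\Lambda=O(\|f\|_\infty\varepsilon^D\sigma^{(D+1)/2})$. Hence $n\Lambda=O(k\delta^{(D+1)/2})=\tilde O(1)$. Apply Lemma 8 to the two halves of the sample. $\square$

### Biclique Certificates

Define the set of borderline points
$$Z=\{x_i: i\le n/2,\ \lambda\le f(x_i)\le\lambda+\delta\}.$$

**Lemma 10.** *With high probability:*

1. *$|Z|=\Omega(n\delta^\gamma)$, and every $x\in Z$ satisfies $k\le N(x)\le k+O(k\delta)$;*
2. *every family of blocks that covers at least $k$ pairs $(x,y)$ for each $x\in Z$ has size $\tilde\Omega(|Z|k\delta)$.*

*Proof.* By Assumption 2, $\mathbb E|Z|=\Omega(n\delta^\gamma)$. The set $\{g\le\delta\}$ contains a ball of radius $\Omega(\varepsilon)$ around any point of $\Gamma$. So Assumption 2 also gives $n\delta^\gamma=\Omega(n\varepsilon^D)=\Omega(k)$, and Chernoff's bound applies to $|Z|$.

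Let $x\in Z$. By Lemma 5, $x$ is a core point and $f=\lambda\pm O(\delta)$ on $B(x,\varepsilon)$. By (1) and (2), $N(x)\le k+C_3k\delta$ for a constant $C_3\ge1$. This proves the first claim.

Put $\sigma=16C_3\delta$. The shell $\{y:(x,y)\in E_\sigma\}$ has volume at least $\sigma v_D\varepsilon^D$, and $f\ge\lambda/2$ on it. By (2), it contains at least $k\sigma/8=2C_3k\delta$ points from the second half of the sample.

A family that pairs $x$ with $k$ neighbors omits at most $C_3k\delta$ of its neighbors. It therefore covers at least $C_3k\delta$ of these tight pairs. Sum over $x\in Z$ and apply Corollary 9. $\square$

**Theorem 11.** *Let $D\ge3$ and $k\ge n^{\Omega(1)}$, and suppose Assumptions 1 and 2 and condition (1) hold. With high probability, every biclique certificate has size*
$$\tilde\Omega\left(n+n\,k^{(D-1-2\gamma)/(D+1)}\right).$$

*Proof.* The level set has positive volume by Assumption 2. By Lemma 5 there are $\Omega(n)$ core points, and each must appear in a block. Lemma 10 gives the second term, because
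$$|Z|k\delta=\Omega(nk\delta^{1+\gamma})=\Omega\left(nk^{(D-1-2\gamma)/(D+1)}\right).\qquad\square$$

### Counting Circuits

We turn a circuit of any depth into a family of blocks.

**Lemma 12.** *Consider a directed acyclic graph with $m\ge1$ wires, at most $n$ sinks, and at most one path from any source to any sink. Let $R$ be the set of (sink, source) pairs joined by a path. Then $R$ is a union of products $S\times T$ with*
$$\sum(|S|+|T|)=O\big((m+\sqrt{m|R|})\log n\big).$$

*Proof.* Delete all nodes that lie on no source-to-sink path. For a node $h$, let $T_h$ be the set of sources that reach $h$, and let $S_h$ be the set of sinks reachable from $h$. Put $u=\max\{1,\sqrt{|R|/m}\}$. Call $h$ *heavy* if $|T_h|>u$, and *light* otherwise.

For each light sink $x$, use the product $\{x\}\times T_x$. These have total size $O(um)$. Every other pair of $R$ lies in $S_h\times T_\ell$ for some wire $\ell\to h$ from a light node to a heavy node.

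Call a heavy node a *root* if its number of heavy in-neighbors is not one. Following unique heavy in-neighbors backwards partitions the heavy nodes into out-trees, one for each root.

Consider the tree with root $r$. The sets $S_h$ of its nodes are nested along each branch. They are disjoint for incomparable nodes, because paths are unique. We can therefore order $S_r$ so that every $S_h$ is an interval.

For each light-to-heavy wire $\ell\to h$ entering this tree, split $S_h$ into $O(\log n)$ dyadic intervals and assign $T_\ell$ to each of them. Pair each dyadic interval with the union of the sets assigned to it. These products lie in $R$ and cover the required pairs. Over all trees, their total size is
$$O(\log n)\Big(um+\sum_r|S_r|\Big).$$

It remains to count the roots that reach a given sink $x$. The heavy nodes that reach $x$ form an in-tree. Its leaves have disjoint source sets of size greater than $u$, so there are at most $|T_x|/u$ leaves. The roots that reach $x$ are exactly the leaves and the branching nodes of this in-tree, so there are at most $2|T_x|/u$ of them. Hence $\sum_r|S_r|\le2|R|/u$. Substituting the value of $u$ completes the proof. $\square$

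**Theorem 13.** *Under the hypotheses of Theorem 11, with high probability every counting circuit has size*
$$\tilde\Omega\left(n\,k^{(D-3-2\gamma)/(D+1)}\right).$$

*Proof.* Let the circuit have $m$ wires. Keep only the paths to sinks in $Z$. Then $|R|=O(k|Z|)$ by the first part of Lemma 10. The products from Lemma 12 are blocks, and they cover at least $k$ pairs for each point of $Z$. The second part of Lemma 10 gives
$$m+\sqrt{mk|Z|}=\tilde\Omega(|Z|k\delta).$$
Thus $m=\tilde\Omega(|Z|k\delta^2)=\tilde\Omega(nk\delta^{2+\gamma})$, which is the stated bound. $\square$

## Exact DBSCAN in Matching Time

Our algorithm replaces the ball by a polytope and refines the polytope only where necessary.

**Lemma 14.** *Let $Y,Y'\subset\mathbb R^D$ have $m\le 2n$ points in total, and let $0<\rho\le1/2$. In time $\tilde O(m\rho^{-(D-1)/2})$ we can partition $Y\times Y'$ into products $S\times T$ of total size $\tilde O(m\rho^{-(D-1)/2})$, each with one of three labels:*

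- *near: all distances are at most $\varepsilon$;*
- *far: all distances exceed $\varepsilon$;*
- *unsure: all distances lie in $(\varepsilon/(1+\rho),(1+\rho)\varepsilon]$.*

*Proof.* Subdivide the facets of $[-1,1]^D$ into $O(\rho^{-(D-1)/2})$ cubes of diameter at most $\sqrt\rho$. Breaking ties on the boundaries, the cones over these cubes partition $\mathbb R^D\setminus\{0\}$. Each cone is defined by $O(D)$ strict or weak linear inequalities.

Choose a unit vector $e$ in each cone. Every $z$ in that cone satisfies
$$e\cdot z\ge\sqrt{1-\rho}\,\|z\|\ge\|z\|/(1+\rho).$$
If $z=y-x$ lies in the cone, label $(x,y)$ near when $e\cdot z\le\varepsilon/(1+\rho)$, far when $e\cdot z>\varepsilon$, and unsure otherwise. Label the case $z=0$ near.

For each cone and label, the pairs are defined by $O(D)$ comparisons between an affine function of $x$ and an affine function of $y$. Range trees partition such a set of pairs into products of total size $O(m\operatorname{polylog}m)$, within the same time (see Cardinal and Yuditsky 2025, Theorem 6 and Lemma 10). Sum over the cones. $\square$

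Use a grid of half-open cells of side $\varepsilon/(2\sqrt D)$. Points in the same cell or in touching cells are neighbors. For a cell $Q$, let $Q^+$ be the union of the cells within $\lceil2\sqrt D\rceil$ steps of $Q$ in every coordinate. It contains every neighbor of every point of $Q$.

The subroutine $\mathrm{Exact}(Q)$ applies Lemma 14 to $X\cap Q$ and $X\cap Q^+$ with $\rho=\min\{\rho_0,1/2\}$, and then tests each unsure pair individually. It returns disjoint blocks covering exactly the neighbor pairs whose first point lies in $Q$.

By (2), each $Q^+$ contains $O(k)$ sample points, and each point has $O(k\rho_0)$ unsure partners. So with high probability every call takes time
$$\tilde O\left(k\rho_0^{-(D-1)/2}+k^2\rho_0\right)=\tilde O\left(k^{2D/(D+1)}\right).\tag{5}$$

**Algorithm 1** Certified Exact DBSCAN

1. **Inputs:** $X,\varepsilon,k$. Sort the points into grid cells.
2. For each nonempty cell $Q$:
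   - For $\rho=1/2,1/4,\dots$ while $\rho\ge\rho_0$, apply Lemma 14 to $X\cap Q$ and $X\cap Q^+$. Let $N^-(x)$ count the near partners of $x$, and let $N^+(x)$ count its near and unsure partners. Stop once every $x\in X\cap Q$ has $N^-(x)\ge k$ or $N^+(x)<k$.
   - If this never happens, run $\mathrm{Exact}(Q)$.
   - Add the core points of $Q$ to $\mathcal C$, and record the near blocks of the last call.
3. Start with every point in its own group. For each cell $Q$ that contains a core point:
   - If every cell of $Q^+$ contains a core point, merge all points of $X\cap Q^+$.
   - Otherwise run $\mathrm{Exact}(Q)$. For each returned block $(S,T)$ with $S\cap\mathcal C\ne\emptyset$, merge $(S\cap\mathcal C)\cup T$.
4. Return $\mathcal C$, the groups, and the recorded blocks.

Let $c_Q$ be the center of $Q$ and let $g_Q=g(c_Q)$. Define the scaled cell count
$$\hat k_Q=|X\cap Q|\cdot v_D\varepsilon^D/\operatorname{Vol}(Q).$$

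**Lemma 15.** *There are constants $C_4,c>0$ such that, with high probability, the following hold for all nonempty cells $Q$.*

1. *For $\eta\le u=O(1)$, at most $O(nu^\gamma/k)$ cells have $g_Q\le u$.*
2. *If $g_Q<C_4\eta$, then $|\hat k_Q-k|=O(k\eta)$.*
3. *Suppose $g_Q\ge C_4\eta$. Let $\rho\le cg_Q$ be zero or a value used in Step 2.*
   - *If $f(c_Q)>\lambda$, each sample point of $Q^+$ has at least $k$ sample points within distance $\varepsilon/(1+\rho)$. Every cell of $Q^+$ is nonempty, and $\hat k_Q-k=\Omega(kg_Q)$.*
   - *If $f(c_Q)<\lambda$, each sample point of $Q^+$ has fewer than $k$ sample points within distance $(1+\rho)\varepsilon$, and $k-\hat k_Q=\Omega(kg_Q)$.*

*Proof.* By Lemma 5, a cell with $g_Q\le u$ lies in $\{g\le O(u)\}$. Each cell has volume $\Theta(k/n)$. So the first claim follows from Assumption 2 for small $u$, and from compact support for larger $u$. The second claim follows from Lemma 5, (1) and (2).

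For the third claim, all the sets involved lie in $B(c_Q,(\sqrt D+3)\varepsilon)$. For $y$ in this ball, Lemma 5 gives $g_Q=O(g(y)+\eta)$. If $C_4$ is large, then $g(y)=\Omega(g_Q)$, and so $f-\lambda$ has constant sign on the ball.

When the sign is positive, a ball of radius $\varepsilon/(1+\rho)$ has expected count at least $k(1+\rho)^{-D}(1+\Omega(g_Q))$. When it is negative, a ball of radius $(1+\rho)\varepsilon$ has expected count at most $k(1+\eta)(1+\rho)^D(1-\Omega(g_Q))$. The sampling error is $O(k\eta)$. For small $c$ and large $C_4$, the term $\Omega(g_Q)$ dominates the other changes. The same computation for cells gives the remaining statements. $\square$

**Theorem 16.** *On every input, Algorithm 1 returns the DBSCAN core points, the components of $G$, and a biclique certificate. Under the hypotheses of Theorem 11, with high probability its running time and its certificate size are*
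$$\tilde O\left(n+n\,k^{(D-1-2\gamma)/(D+1)}\right).$$

*Proof.* Since $N^-\le N\le N^+$, the core labels are correct. The recorded blocks pair every core point with at least $k$ neighbors.

Consider a cell $Q$ in Step 3. If every cell of $Q^+$ contains a core point, then all of $X\cap Q^+$ lies in one component of $G$, because points in touching cells are neighbors. Otherwise, each merged set is connected by edges of $G$. In both cases, the merges account for every edge at a core point of $Q$. So the groups are exactly the components of $G$.

We now bound the time. We may assume $cg_Q\le1/2$ for all cells and $C_4\ge2/c$. If $g_Q\ge C_4\delta$, the loop in Step 2 includes a value $\rho\in[cg_Q/2,cg_Q]$. By Lemma 15 it stops at this value or earlier, at cost $\tilde O(kg_Q^{-(D-1)/2})$. Grouping these cells by dyadic values $u\approx g_Q$, their total cost is
$$\sum_{u=2^j\delta=O(1)}\tilde O\left(nu^{\gamma-(D-1)/2}\right)=\tilde O\left(n+n\delta^{\gamma-(D-1)/2}\right).$$

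There are $O(n\delta^\gamma/k)$ other cells. By (5), they cost $\tilde O(n\delta^\gamma k^{(D-1)/(D+1)})$ in total. Since $\delta=\tilde\Theta(k^{-2/(D+1)})$, both totals are within the stated bound.

Finally, Step 3 calls $\mathrm{Exact}(Q)$ only if $g_Q<C_4\eta$. Otherwise Lemma 15 with $\rho=0$ shows that either $Q$ has no core point, or every cell of $Q^+$ has one. These calls are within the same bound, and the other merges take $\tilde O(n)$ time. The certificate size is bounded by the running time. $\square$

Theorems 11 and 16 show that, with high probability, biclique certificates of size $\tilde O(n)$ exist exactly when $D\le1+2\gamma$.

### Dropping the Certificate

A cell count can predict the labels in its cell without proving them. Trusting cell counts, in the spirit of Esfandiari, Mirrokni and Zhong (2021), gives a faster method. Given $\eta$, replace Step 2 of Algorithm 1 by the following rule.

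- If $\hat k_Q>k(1+\eta\log n)$, label all points of $Q$ as core.
- If $\hat k_Q<k(1-\eta\log n)$, label all points of $Q$ as non-core.
- Otherwise, obtain the labels from $\mathrm{Exact}(Q)$.

**Theorem 17.** *Under the hypotheses of Theorem 11, with high probability the modified algorithm returns exactly the DBSCAN core points and the components of $G$, in time*
$$\tilde O\left(n+n\,k^{(D-1)/(D+1)-\gamma/2}\right).$$

*Proof.* By Lemma 15, a cell with $g_Q<C_4\eta$ falls into the third case. If any other cell falls into one of the first two cases, the same lemma with $\rho=0$ shows that its labels are correct. Given correct labels, Step 3 is correct as before.

Lemma 15 also shows that both steps call $\mathrm{Exact}(Q)$ only when $g_Q=O(\eta\log n)$. There are $\tilde O(nk^{-1-\gamma/2})$ such cells. Multiply by (5), and add $\tilde O(n)$ for the remaining work. $\square$

When $D\ge4$ and $0<\gamma<(D-1)/2$, this time is polynomially smaller than the bound of Theorem 11. So that bound cannot be extended to all algorithms that are correct with high probability.

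## Conclusion

Under our assumptions, almost linear time level set estimation can be upgraded to exact, certified DBSCAN when $D\le1+2\gamma$. Above this threshold, biclique certificates are polynomially larger than linear. Above $D=3+2\gamma$, counting circuits are too.

Two questions remain open. The blocks recorded by Algorithm 1 are disjoint, so they form a counting circuit of the same size, but our upper and lower bounds for circuits differ by a factor of up to $\tilde O(k^{2/(D+1)})$. We also have no lower bound for algorithms that use subtraction or may err, and we do not claim that Theorem 17 is optimal.
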